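\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pth}[2]{({#1} \rightsquigarrow {#2})}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\diff}{\mathrm{d}}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords ---}} #1}}

\title{Tails of Markov random fields on block graphs: a short proof via ratios}
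\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Markov random field on a block graph, conditioned on a large value at one node.
Asenova and Segers proved that the rescaled field converges in distribution to products of increments along shortest paths.
We give a short proof of their theorem under the original assumptions, including the case where increments have an atom at zero.
The variables in each clique are divided by the one through which the clique is entered, and when that variable is too small, the ratio is replaced by an independent copy of its limit.
The proof then consists of two elementary inequalities.
It also yields a necessary and sufficient condition that can replace the regularity assumption at zero.
\end{abstract}

\keywords{Markov random field; block graph; multivariate extremes; tail chain; random norming; weak convergence}

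\section{Introduction}

In a graphical model, a large value at one node spreads to the other nodes through the cliques of the graph.
If the graph is a block graph, each clique is reached through a single node, and the spread has a simple description: a large value at that node is multiplied by a random vector, independently from one clique to the next.
The main result of \citet[Theorem~3.5]{AS23} makes this precise.
It extends the theorem of \citet{S20} for trees, which descends from the tail chains of \citet{Sm92} and \citet{P94}.

The multipliers are allowed to vanish with positive probability, so that an extreme event may affect only part of the graph; see \citet{MES26} for recent models with this feature.
This is the delicate case.
Once the field has dropped to a low level, the behaviour of its transition kernels at infinity says nothing about what happens next, and a second assumption has to rule out a jump back to a high level.

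The proofs in \citet{S20} and \citet{AS23} add one edge or clique at a time.
They split an expectation according to whether the rescaled separator variable exceeds a level $\delta$.
Above $\delta$, they show that certain integrals converge continuously in a parameter and apply the extended continuous mapping theorem.
Below $\delta$, they distinguish two cases and split the second into three terms that are estimated separately.
Finally, $\delta$ tends to zero along continuity points of the limit law.
Continuous convergence also underlies the proofs for Markov chains in \citet[Theorem~3.1]{RZ13} and \citet[Theorem~2.1]{JS14}.
The last of these is the shortest, but it starts from pathwise assumptions on an update function, which would first have to be constructed from the kernels.

We keep the induction over cliques but apply it to a different quantity.
Let $t$ be the value at the conditioning node, and let a new clique consist of an old node $s$ and a set $D$ of new nodes.
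Instead of $X_D/t$, consider
\[
	R = \begin{cases} X_D/X_s & \text{if } X_s > \sqrt{t}, \\ \text{an independent copy of the limiting increment} & \text{otherwise.} \end{cases}
\]
Whatever the values of the old variables, the conditional law of $R$ is close to one and the same distribution.
Joint convergence of $R$ and the rescaled old variables is therefore immediate.
It remains to see that $X_D/t$ is close to $(X_s/t)R$, and this is a union bound.
No expectation has to be decomposed, and we need neither continuous convergence, nor the extended continuous mapping theorem, nor an almost sure representation.

Two ingredients have precedents.
Normalizing by the conditioning variable in order to get a product limit is the random norming of \citet{HT04} and \citet{HR07}.
A level of order $o(t)$ that separates extreme from non-extreme states is the extremal boundary of \citet[Section~3]{RZ13}, who compare a chain with the process that is set to zero after it crosses this level.
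Their boundary has to be adapted to the kernel, and the convergence of the stopped process requires an argument of its own.
Substituting the limiting increment below the level makes both steps unnecessary.

Section~\ref{sec:prelim} fixes notation and lists the textbook facts that we use.
Section~\ref{sec:tails} states the theorem, together with an exact condition for its conclusion, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app:prelim} proves an elementary lemma on block graphs and Appendix~\ref{app:tails} proves the theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Block graphs and Markov random fields}

Let $\G = (V,E)$ be a finite, connected, undirected graph with at least two nodes.
Its blocks are the maximal connected subgraphs that cannot be disconnected by deleting one node.
Each edge belongs to exactly one block, and each cycle is contained in a block.
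We assume that $\G$ is a block graph, that is, all its blocks are complete.
The blocks are then the maximal complete subgraphs, and we call their node sets cliques.
Let $\mathcal{S}$ be the set of separator nodes, those that belong to two or more cliques.
We abbreviate $C \setminus \{s\}$ to $C \setminus s$.

The following standard fact says that $\G$ can be grown from any node by attaching one clique at a time.

\begin{lem}
\label{lem:order}
Let $u \in V$. The cliques can be numbered $C_1, \ldots, C_m$ so that, with $V_0 = \{u\}$ and $V_k = V_{k-1} \cup C_k$, the following holds for every $k \in \{1,\ldots,m\}$: the set $C_k \cap V_{k-1}$ consists of a single node $s_k$, and every path from $V_{k-1}$ to $D_k := C_k \setminus s_k$ passes through $s_k$.
\end{lem}

By induction on $k$, there is thus a unique shortest path from $u$ to each node $v$.
Its set of edges, directed away from $u$, is denoted by $\pth{u}{v}$.
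We have $\pth{u}{u} = \varnothing$ and
\begin{equation}
\label{eq:path}
	\pth{u}{v} = \pth{u}{s_k} \cup \{(s_k,v)\}, \qquad v \in D_k.
\end{equation}
The path $\pth{u}{s_k}$ stays in $V_{k-1}$, so it meets $C_k$ only in $s_k$. If $s_k \ne u$, then $s_k \in \mathcal{S}$.

For a random vector $X = (X_v, v \in V)$ and $W \subseteq V$, put $X_W = (X_v, v \in W)$.
The vector $X$ is a Markov random field on $\G$ if $X_W$ and $X_{W'}$ are conditionally independent given $X_S$ whenever $W, W', S$ are disjoint non-empty sets of nodes and every path from $W$ to $W'$ meets $S$.

\subsection{Weak convergence}

Let $\|\cdot\|$ be the maximum norm and let $\dto$ denote convergence in distribution.
We use the following facts about random vectors $Y_t$, $Y_t'$ and $Y$ in Euclidean space, as $t \to \infty$; see \citet[Theorem~2.13, Theorem~2.3, Theorem~2.7(iv) and Lemma~2.2]{vdV98}.
By L\'evy's continuity theorem, $Y_t \dto Y$ if and only if the characteristic function of $Y_t$ converges pointwise to that of $Y$.
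In that case,
\begin{itemize}
\item $f(Y_t) \dto f(Y)$ for every continuous map $f$ (continuous mapping theorem);
\item $Y_t' \dto Y$ if $\|Y_t' - Y_t\| \to 0$ in probability (Slutsky's lemma);
\item $\limsup_{t} \P(Y_t \in F) \le \P(Y \in F)$ for every closed set $F$ (portmanteau lemma).
\end{itemize}

\section{Convergence to the tail field}
\label{sec:tails}

Throughout, $X$ is a non-negative Markov random field on the block graph $\G$.
Section~\ref{subsec:setup} gives the assumptions and constructs the limit, Section~\ref{subsec:main} states the theorem, and Section~\ref{subsec:exact} determines how much regularity at zero is needed.

\subsection{Set-up}
\label{subsec:setup}

For every clique $C$ and every $s \in C$, fix a regular version $K_{C,s}(x, \,\cdot\,)$, $x \ge 0$, of the conditional distribution of $X_{C \setminus s}$ given $X_s = x$.
In terms of these kernels, Assumptions~3.1 and~3.4 of \citet{AS23} read as follows.

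\begin{assum}
\label{ass:nu}
For each clique $C$ and each $s \in C$, the image of $K_{C,s}(x, \,\cdot\,)$ under $y \mapsto y/x$ converges weakly, as $x \to \infty$, to a probability measure $\nu_{C,s}$ on $[0,\infty)^{C \setminus s}$.
\end{assum}

\begin{assum}
\label{ass:zero}
Let $u \in V$ and $s \in \mathcal{S}$, and let $C$ be a clique that meets the shortest path from $u$ to $s$ exactly in $s$.
Suppose that some edge $(a,b) \in \pth{u}{s}$, lying in the clique $C'$, satisfies $\nu_{C',a}(\{z : z_b = 0\}) > 0$.
Then, for all $\eta > 0$,
\begin{equation}
\label{eq:zero}
	\lim_{\delta \downarrow 0} \, \limsup_{t \to \infty} \, \sup_{0 \le x \le \delta t}
	K_{C,s}\bigl(x, \{y : \|y\| > \eta t\}\bigr) = 0.
\end{equation}
\end{assum}

From now on, fix $u \in V$, number the cliques as in Lemma~\ref{lem:order} and put $K_k = K_{C_k,s_k}$.
By that lemma and the Markov property, $K_k(X_{s_k}, \,\cdot\,)$ is the conditional distribution of $X_{D_k}$ given all of $X_{V_{k-1}}$.
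Hence the conditional distribution of $X$ given $X_u = t$ is obtained by setting $X_u = t$ and then drawing, for $k = 1, \ldots, m$ in turn,
\begin{equation}
\label{eq:draw}
	X_{D_k} \mid X_{V_{k-1}} \sim K_k(X_{s_k}, \,\cdot\,).
\end{equation}
We write $\P_t$ and $\E_t$ for the resulting probability and expectation.
Conditional distributions are determined only for almost every $t$, so a limit as $t \to \infty$ has to refer to a version.
Ours is the one given by the kernels in the assumptions, which is also the one used in the proof of \citet{AS23}.

\begin{definition}[Tail field]
\label{def:A}
Let $Z_{s_k,D_k} = (Z_{s_k,v}, v \in D_k)$, for $k = 1, \ldots, m$, be independent random vectors with laws $\nu_{C_k,s_k}$.
Writing $Z_e = Z_{a,b}$ for $e = (a,b)$, put
\[
	A_{uv} = \prod_{e \in \pth{u}{v}} Z_e, \qquad v \in V,
\]
so that $A_{uu} = 1$. For $W \subseteq V$, put $A_{u,W} = (A_{uv}, v \in W)$.
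\end{definition}

By~\eqref{eq:path}, the vector $A_{u,V_{k-1}}$ depends only on the increments of the first $k-1$ cliques, and
\begin{equation}
\label{eq:rec}
	A_{u,D_k} = A_{u,s_k} \, Z_{s_k,D_k},
	\qquad \text{with $Z_{s_k,D_k}$ independent of $A_{u,V_{k-1}}$.}
\end{equation}

\subsection{Main result}
\label{subsec:main}

\begin{thm}[\citealp{AS23}]
\label{thm:main}
Under Assumptions~\ref{ass:nu} and~\ref{ass:zero}, for every $u \in V$,
\begin{equation}
\label{eq:main}
	\left( \frac{X_v}{t}, \, v \in V \setminus u \mathrel{\Big|} X_u = t \right)
	\dto A_{u,V \setminus u}, \qquad t \to \infty.
\end{equation}
\end{thm}

\begin{rmk}
The proof, in Appendix~\ref{app:tails}, uses the assumptions only for the kernels $K_1, \ldots, K_m$ that point away from $u$.
The level $\sqrt{t}$ that appears in it can be replaced by any positive function $a(t)$ with $a(t) \to \infty$ and $a(t)/t \to 0$.
\end{rmk}

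\subsection{A necessary and sufficient condition}
\label{subsec:exact}

Assumption~\ref{ass:zero} enters the proof only to show that one probability vanishes in the limit.
That probability has to vanish for the theorem to hold.

\begin{cor}
\label{cor:exact}
Let Assumption~\ref{ass:nu} hold and fix $u \in V$. Then~\eqref{eq:main} holds if and only if, for all $k \in \{1,\ldots,m\}$ and $\eta > 0$,
\begin{equation}
\label{eq:nojump}
	\lim_{t \to \infty} \P_t\bigl( X_{s_k} \le \sqrt{t}, \ \|X_{D_k}\| > \eta t \bigr) = 0.
\end{equation}
\end{cor}

\begin{proof}
Appendix~\ref{app:tails} derives~\eqref{eq:main} from Assumption~\ref{ass:nu} and~\eqref{eq:nojump}.
Conversely, suppose~\eqref{eq:main} holds and let $\delta > 0$.
Since $\sqrt{t} \le \delta t$ for large $t$, the portmanteau lemma and~\eqref{eq:rec} bound the limit superior of the probability in~\eqref{eq:nojump} by
\[
	\P\bigl( A_{u,s_k} \le \delta, \ A_{u,s_k} \|Z_{s_k,D_k}\| \ge \eta \bigr)
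	\le \P\bigl( \|Z_{s_k,D_k}\| \ge \eta/\delta \bigr),
\]
which tends to zero as $\delta \downarrow 0$.
\end{proof}

\begin{example}
Condition~\eqref{eq:nojump} can hold when Assumption~\ref{ass:zero} does not.
On the graph with cliques $\{0,1\}$ and $\{1,2\}$, let $X_0$ and $X_1$ be independent standard exponential variables, let $X_2 = 1/X_1$, and take $u = 0$.
With the obvious kernels, Assumption~\ref{ass:nu} holds and all limits are concentrated at zero.
Relation~\eqref{eq:zero} fails for $C = \{1,2\}$ and $s = 1$, because $X_2 > \eta t$ whenever $0 < X_1 < 1/(\eta t)$.
Yet $(X_1,X_2)$ is independent of $X_0$, so~\eqref{eq:main} and~\eqref{eq:nojump} are true.
\hfill$\diamondsuit$
\end{example}

\section{Conclusion}
\label{sec:concl}

Passing to ratios separates the roles of the two assumptions in the theorem of \citet{AS23}.
Convergence of the kernels makes the modified ratio in each clique asymptotically independent of the preceding variables, whether or not the increments can vanish.
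Regularity at zero serves only to show that the modification is negligible on the scale $t$, and~\eqref{eq:nojump} is the exact condition for this.
The argument relies on each clique being entered through one node.
With larger separators, the limit law of the ratio would in general depend on the relative sizes of the separator variables.

\appendix

\section{Proof of Lemma~\ref{lem:order}}
\label{app:prelim}

Suppose that $C_1, \ldots, C_{k-1}$ have been chosen and that some cliques remain.
As $\G$ is connected, one of them meets $V_{k-1}$. Call it $C_k$ and pick $s_k \in C_k \cap V_{k-1}$.
Let $H$ be the set of nodes that can be reached from $s_k$ without using an edge of $C_k$.
Then $V_{k-1} \subseteq H$, since the edges of the earlier cliques connect $V_{k-1}$.
Also, $H \cap C_k = \{s_k\}$: a path from $s_k$ to another node $v \in C_k$ that avoids the edges of $C_k$ would form, with the edge $(v,s_k)$, a cycle that is not contained in a block.
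Hence $C_k \cap V_{k-1} = \{s_k\}$.
A path from $V_{k-1}$ to $D_k$ has to leave $H$.
It can do so only along an edge of $C_k$, and thus only from $s_k$.
\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:tails}

Extend $\P_t$ so that it also carries the increments of Definition~\ref{def:A}, independently of $X$.
We show by induction on $k$ that $X_{V_k}/t \dto A_{u,V_k}$ under $\P_t$ as $t \to \infty$.
For $k = 0$ both sides equal $1$, and $k = m$ gives the theorem.

Assume the claim for $k-1$. Write $U = V_{k-1}$, $s = s_k$, $D = D_k$ and $K = K_k$, and define
\[
	R = \begin{cases} X_D/X_s & \text{if } X_s > \sqrt{t}, \\ Z_{s,D} & \text{if } X_s \le \sqrt{t}. \end{cases}
\]

\paragraph{\mdseries\itshape The ratio is asymptotically independent of $X_U/t$.}
Let $g$ and $h$ be continuous complex functions of modulus at most one.
By~\eqref{eq:draw}, the conditional expectation $\E_t[h(R) \mid X_U]$ equals $\int h(y/X_s) \, K(X_s, \diff y)$ if $X_s > \sqrt{t}$, and it equals $\E[h(Z_{s,D})]$ otherwise.
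Therefore
\[
	\Bigl| \E_t[g(X_U/t) \, h(R)] - \E_t[g(X_U/t)] \, \E[h(Z_{s,D})] \Bigr|
	\le \sup_{x > \sqrt{t}} \left| \int h(y/x) \, K(x, \diff y) - \E[h(Z_{s,D})] \right|,
\]
and the right-hand side tends to zero by Assumption~\ref{ass:nu}.
Take complex exponentials for $g$ and $h$.
The induction hypothesis, the independence in~\eqref{eq:rec} and L\'evy's theorem give $(X_U/t, R) \dto (A_{u,U}, Z_{s,D})$.
Since $s \in U$, the continuous mapping theorem yields
\begin{equation}
\label{eq:almost}
	(X_U/t, \, X_s R/t) \dto (A_{u,U}, \, A_{us} Z_{s,D}) = A_{u,V_k}.
\end{equation}

\paragraph{\mdseries\itshape Replacing $X_s R$ by $X_D$.}
The non-negative vectors $X_s R$ and $X_D$ are equal unless $X_s \le \sqrt{t}$, in which case $\|X_s R\| \le \sqrt{t} \, \|Z_{s,D}\|$.
So for $\eta > 0$,
\[
	\P_t\bigl( \|X_D - X_s R\| > \eta t \bigr)
	\le \P\bigl( \|Z_{s,D}\| > \eta \sqrt{t} \bigr)
	+ \P_t\bigl( X_s \le \sqrt{t}, \ \|X_D\| > \eta t \bigr).
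\]
The first term tends to zero. The second is the probability in~\eqref{eq:nojump}, and by~\eqref{eq:draw} it is at most
\[
	\P_t\bigl( X_s \le \sqrt{t} \bigr) \cdot \sup_{0 \le x \le \sqrt{t}} K\bigl(x, \{y : \|y\| > \eta t\}\bigr).
\]
Both factors are at most one, and we claim that one of them tends to zero.
Note that for each $\delta > 0$ we have $\sqrt{t} \le \delta t$ eventually.
If $A_{us} > 0$ almost surely, the first factor tends to zero, because $X_s/t \dto A_{us}$ bounds its limit superior by $\P(A_{us} \le \delta)$ for every $\delta > 0$.
Otherwise, some $Z_e$ with $e \in \pth{u}{s}$ has an atom at zero.
Then $s \ne u$, Assumption~\ref{ass:zero} applies to $u$, $s$ and $C_k$, and the second factor tends to zero by~\eqref{eq:zero}.

Thus $\|X_D - X_s R\|/t \to 0$ in probability, and Slutsky's lemma turns~\eqref{eq:almost} into $X_{V_k}/t \dto A_{u,V_k}$.
\qed

\end{document}
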